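\documentclass[journal, final]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\hf}{\frac{1}{2}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theo}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Entropy Proof of the Constant Gap for the Gaussian Relay Channel with Correlated Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Zhou and Yu on the real three-node Gaussian relay channel whose two unit-variance noises have correlation $\rho_z$: noisy network coding with independent Gaussian inputs and quantization variance $2(1-\rho_z^2)$ comes within $\hf\log_2 3$ bits of capacity. The proof evaluates neither the upper bound nor the achievable rate on the broadcast cut. On both cuts, the cost of quantization is bounded by a difference of noise entropies, and the constant is read off from three variances in the ratio $1:2:3$. All channel gains and all $\rho_z\in[-1,1]$ are covered. For $|\rho_z|<1$, it is also shown that no other gain-independent quantization variance gives this scheme as small a worst-case gap to capacity.
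\end{abstract}

\section{Introduction}

In a relay channel, a third node listens to the source and helps to carry its message to the destination \cite{CoverElGamal}. For Gaussian channels with independent noises, several schemes are known to lose only a bounded number of bits against the cut-set bound, whatever the gains. These include quantize-map-and-forward \cite{ADT}, noisy network coding \cite{NNC} and, for one relay, compress-and-forward \cite{Chang}.

An interferer heard by both receivers makes their noises dependent. Zhang, Jiang, Goldsmith and Cui \cite{Zhang} computed achievable rates for this model. Zhou and Yu \cite{ZhouYu} then proved that noisy network coding stays within $\hf\log_2 3$ bits of capacity if the quantizer is matched to the correlation. Most of their proof concerns the broadcast cut, which separates the source from the two receivers. They evaluate the upper bound on this cut, compute the conditional variance of one received signal given the other, derive and rearrange a formula for the achievable rate, and subtract.

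Later work on multiple antennas also proceeds by evaluating rates. For independent noises, Jin and Kim \cite[Section~IV]{JinKim}, sharpening \cite{Kolte}, write both broadcast terms as log-determinants and compare them by a scaling inequality. To use that argument here, one would first have to decorrelate the noises. Ayoughi and Yu \cite{Ayoughi} treat correlated noises with a digital relay link by simultaneously diagonalizing two conditional covariance matrices.

This paper shows that the theorem of \cite{ZhouYu} needs none of these computations. The information across the broadcast cut is an output entropy minus a noise entropy. Quantization noise raises both, so the loss is at most the rise in the noise entropy, which does not involve the gains. This one step replaces the conditional variance of the received signals, the two rate formulas and their comparison, and it requires no change of variables.

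The theorem, the quantizer and the cut-by-cut comparison are due to \cite{ZhouYu}. So is the treatment of the other cut, through the usual half-bit bound on the beamforming gain. The entropy facts used below are textbook ones, and the broadcast inequality, if written out in the gains, is the one reached in \cite{ZhouYu}. What is contributed here is its direct derivation. As in \cite{ZhouYu}, the only coding theorems behind the main result are the general cut-set and noisy network coding bounds.

\section{Channel Model}

The source sends $X$ and the relay sends $X_R$. The relay and the destination receive, respectively,
\begin{align}
Y_R &= h_{SR}X+Z_R,\\
Y &= h_{SD}X+h_{RD}X_R+Z,
\end{align}
where the gains are arbitrary real numbers. The pair $(Z,Z_R)$ is jointly Gaussian with zero means, unit variances and correlation $\rho_z\in[-1,1]$. It is drawn afresh at each channel use, independently of the current inputs. Each transmitter has average power at most one, and the relay's input is a function of its past observations. Logarithms are to base two, $h(\cdot)$ is differential entropy, and
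\begin{equation}
s \triangleq \operatorname{Var}(Z_R|Z)=1-\rho_z^2 .
\end{equation}

We use two general bounds on the capacity $C$, in their standard forms for Gaussian channels with power constraints (see \cite[Chapter~16]{ElGamalKim} and \cite[Section~V]{NNC}). The cut-set bound \cite[Theorem~4]{CoverElGamal} gives $C\le\min\{C_1,C_2\}$, where
\begin{align}
C_1&=\sup I(X,X_R;Y),\\
C_2&=\sup I(X;Y,Y_R|X_R),
\end{align}
and each supremum is over all joint input laws with $\E[X^2]\le1$ and $\E[X_R^2]\le1$. Call these laws \emph{admissible}.

For the lower bound, let $X,X_R\sim\mathcal N(0,1)$ and $e\sim\mathcal N(0,\q)$ be independent of one another and of the noises, and put $\hat Y_R=Y_R+e$. For $\q>0$, noisy network coding \cite[Theorem~1]{NNC} achieves every rate below $R(\q)=\min\{R_1,R_2\}$, where
\begin{align}
R_1&=I(X,X_R;Y)-I(Y_R;\hat Y_R|X,X_R,Y), \label{R1}\\
R_2&=I(X;Y,\hat Y_R|X_R). \label{R2}
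\end{align}
Unless another law is specified, all quantities below refer to these independent Gaussian inputs.

\section{Within Constant Bits by Comparing Entropies}

Recall the maximum entropy property: among random vectors whose second-moment matrix is at most $K\succ0$ in the semidefinite order, $\mathcal N(0,K)$ has the largest entropy \cite[Chapter~8]{CoverThomas}.

\begin{theo}[Zhou and Yu \cite{ZhouYu}] \label{main}
For all gains and all $\rho_z\in[-1,1]$, noisy network coding with independent $\mathcal N(0,1)$ inputs and Gaussian quantization of variance $\q^*=2(1-\rho_z^2)$ satisfies
\begin{equation} \label{claim}
R(\q^*)\le C\le\min\{C_1,C_2\}<R(\q^*)+\hf\log 3 .
\end{equation}
\end{theo}

\begin{IEEEproof}
Suppose first that $s>0$. It suffices to show that $C_i<R_i+\hf\log3$ for $i=1,2$. Given $Z$, the Gaussian variables
\begin{equation} \label{ratio}
Z_R,\ \ e,\ \ Z_R+e \quad\text{have variances}\quad s,\ \ 2s,\ \ 3s.
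\end{equation}

On the first cut, every admissible law gives a received power of at most $1+2h_{SD}^2+2h_{RD}^2$. This is less than twice the power received under the independent Gaussian inputs. By maximum entropy,
\begin{align}
C_1&<I(X,X_R;Y)+\hf\log2 \nonumber\\
&=R_1+h(Z_R+e|Z)-h(e)+\hf\log 2, \label{cut1}
\end{align}
where the equality holds because knowing $(X,X_R,Y)$ in (\ref{R1}) is the same as knowing $(X,X_R,Z)$.

On the second cut, every admissible law satisfies
\begin{equation*}
h(Y,Y_R|X_R)\le h(h_{SD}X+Z,\;h_{SR}X+Z_R).
\end{equation*}
Independent inputs give equality, and $X\sim\mathcal N(0,1)$ maximizes the right side, again by maximum entropy. Hence
\begin{align}
C_2&=h(Y,Y_R|X_R)-h(Z,Z_R) \nonumber\\
&\stackrel{(a)}{<}h(Y,\hat Y_R|X_R)-h(Z,Z_R) \nonumber\\
&\stackrel{(b)}{=}R_2+h(Z_R+e|Z)-h(Z_R|Z). \label{cut2}
\end{align}
In $(a)$, adding the independent noise $e$ raises the entropy by $I(e;Y,\hat Y_R|X_R)>0$. In $(b)$, we use $R_2=h(Y,\hat Y_R|X_R)-h(Z,Z_R+e)$ and the chain rule.

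By (\ref{ratio}), the excess over $R_1$ in (\ref{cut1}) is $\hf\log\frac32+\hf\log2=\hf\log3$, and the excess over $R_2$ in (\ref{cut2}) is also $\hf\log3$. This proves (\ref{claim}) for $|\rho_z|<1$.

The degenerate case $\rho_z=\pm1$, where $\q^*=0$, is checked directly. With $g=h_{SR}-\rho_zh_{SD}$, we have
\begin{equation*}
Y_R=\rho_z(Y-h_{RD}X_R)+gX .
\end{equation*}
The subtracted term in (\ref{R1}) therefore vanishes for all $\q\ge0$, and the first line of (\ref{cut1}) gives $C_1<R_1+\hf$. If $g=0$, then $Y_R$ is a function of $(Y,X_R)$, so $R_2=C_2=\hf\log(1+h_{SD}^2)$ for all $\q\ge0$. If $g\ne0$, then $R_2\ge I(X;gX+e)$, which is infinite at $\q=0$ and tends to infinity as $\q\downarrow0$. In both cases $R(0)=R(\q)$ for small $\q>0$, so $R(0)$ is achievable, and $\min\{C_1,C_2\}<R(0)+\hf$.
\end{IEEEproof}

\vspace{0.5em}
The consequence for compress-and-forward drawn in \cite{ZhouYu} can also be obtained without a formula for its rate. The argument is the known equivalence of the two forms of that bound \cite{EMZ}.

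\begin{corollary}
For all gains and $|\rho_z|<1$, compress-and-forward with independent Gaussian inputs and a suitable quantization level comes within $\hf\log3$ bits of $C$.
\end{corollary}

\begin{IEEEproof}
If $h_{RD}=0$, ignoring the relay ($\q=\infty$) attains $C$, so let $h_{RD}\ne0$. By \cite[Theorem~6]{CoverElGamal}, compress-and-forward achieves $R_2(\q)$ whenever
\begin{equation*}
I(X_R;Y)-I(Y_R;\hat Y_R|X_R,Y)\ge0 .
\end{equation*}
By the chain rule, the left side equals $R_1(\q)-R_2(\q)$. If it is nonnegative at $\q^*$, the scheme achieves $R(\q^*)$. Otherwise it vanishes at some $\q_c>\q^*$, since it is continuous and tends to $I(X_R;Y)>0$ as $\q\to\infty$. As $R_1$ increases with $\q$, the scheme then achieves $R_2(\q_c)=R_1(\q_c)\ge R(\q^*)$. Theorem~\ref{main} completes the proof.
\end{IEEEproof}

\section{Suboptimality of Other Quantization Levels}

The level $\q^*$ was found in \cite{ZhouYu} by minimizing an upper bound on the gap; see \cite{Sengupta} for a similar optimization in networks with independent noises. This section, which is not needed for Theorem~\ref{main}, checks that the bound is exact in the worst case, even against the capacity itself.

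\begin{theo} \label{tight}
Fix $|\rho_z|<1$ and $\q>0$. With the supremum taken over the three gains,
\begin{equation} \label{worst}
\sup\,[C-R(\q)]=\hf\log\frac{s+\q}{\min\{\q/2,\,s\}} .
\end{equation}
The right side is at least $\hf\log3$, with equality only at $\q=2s$.
\end{theo}

\begin{IEEEproof}
The bounds (\ref{cut1}) and (\ref{cut2}) hold for every $\q>0$, and the variances in (\ref{ratio}) become $s$, $\q$ and $s+\q$. This proves ``$\le$'' in (\ref{worst}). Two families of channels give the reverse inequality.

First take $h_{SD}=h_{RD}=t$. Decode-and-forward \cite{CoverElGamal} achieves $\min\{I(X;Y_R|X_R),I(X,X_R;Y)\}$ for any admissible law. Use standard jointly Gaussian inputs of correlation $r\in(0,1)$, and take $h_{SR}$ so large that the second term is the minimum. Since $R(\q)\le R_1$,
\begin{equation*}
C-R(\q)\ge\hf\log\frac{1+2(1+r)t^2}{1+2t^2}+\hf\log\frac{s+\q}{\q}.
\end{equation*}
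As $t\to\infty$ and $r\to1$, the right side tends to $\hf\log\frac{s+\q}{\q/2}$.

Next take $h_{SD}=0$, so that $R_2=I(X;h_{SR}X+Z_R+e|Z)$, and fix $\q'>0$. For large $h_{RD}$ we have $R=R_2$ at both $\q$ and $\q'$. Since $C\ge R(\q')$,
\begin{equation*}
C-R(\q)\ge\hf\log\frac{1+h_{SR}^2/(s+\q')}{1+h_{SR}^2/(s+\q)}.
\end{equation*}
As $h_{SR}\to\infty$ and $\q'\to0$, the right side tends to $\hf\log\frac{s+\q}{s}$. This proves (\ref{worst}).

Finally, the fraction in (\ref{worst}) is $2+2s/\q>3$ for $\q<2s$, is $1+\q/s>3$ for $\q>2s$, and equals $3$ at $\q=2s$.
\end{IEEEproof}

\section{Conclusion}

The $\hf\log_2 3$-bit theorem of Zhou and Yu follows from the general cut-set and noisy network coding bounds by two facts: Gaussians maximize entropy, and independent noise increases it. The broadcast cut never has to be evaluated. For $|\rho_z|<1$, the correlation enters only as the common scale of three noise variances, which cancels, and the resulting constant is the best that this scheme can attain with a gain-independent quantization variance.

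\end{document}
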